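\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\NM}{N_{\mathrm M}}

\title{Nearly minimal positive realizations of systems with separated poles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove a lower bound on the dimension of arbitrary positive realizations of a scalar discrete-time system. We apply it to systems whose poles are non-zero and whose positive poles are simple and share their modulus with no other pole. For each fixed denominator of this kind, an explicit function of the partial fraction expansion determines the minimal dimension up to a logarithmic factor, uniformly in the numerator. A realization built from Markov forms achieves this accuracy. When there is one positive pole, the linear program of Taghavian and Sj\"olund gives the best bound that depends on the poles alone, up to a factor logarithmic in the dimension and inversely proportional to the spectral gap.
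\end{abstract}

\section{Introduction}\label{sec:intro}
A positive realization of a transfer function is a state-space model with non-negative matrices. Such models are needed when the states stand for masses, charges or probabilities. It is known which transfer functions have one~\cite{anderson,farina}. Much less is known about the smallest possible dimension $N^\star$, which is unbounded already among third-order systems~\cite{tutorial,survey}. Deciding whether $N^\star$ equals the order of the system is complete for the existential theory of the reals~\cite{liu}. It is therefore natural to look for realizations that are easy to construct and provably close to minimal.

Taghavian and Sj\"olund~\cite{TS} showed that linear programming finds the smallest positive realization in Markov form. For systems with several positive poles, they proposed series and parallel connections of such forms. They also proved minimality for certain third-order systems, using the Karpelevi\v{c} regions. This leaves open how many states one loses in general by restricting to Markov forms.

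The obstacle is a lack of lower bounds. A positive realization may have many hidden modes, and these need not lie near the poles. Bounds based on the poles, such as those in~\cite{hadjicostis,survey}, do not see the numerator, which can by itself make $N^\star$ arbitrarily large~\cite{example}. If the last zero of the impulse response is at time $T$, Nagy and Matolcsi~\cite{NM} obtain a lower bound of order $\sqrt T$. Czaja, Jaming and Matolcsi~\cite{CJM} obtain order $T$ for positive poles and cone-generated realizations. In \cite[Remark~4.2]{CJM} they ask what can be said when the impulse response has no zeros, and leave tight lower bounds as an open problem.

In this paper, we solve that problem up to a logarithmic factor for almost every fixed denominator. We first prove an inequality that every positive realization satisfies, whatever its hidden modes (Theorem~\ref{thm:main}). We then assume that the dominant pole is $1$, that no pole is zero, and that each positive pole is simple and alone on its circle. This gives two results.
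\begin{itemize}
\item Let $1$ be the only positive pole, $r$ the next largest pole modulus, and $\NM$ the minimal Markov dimension. Then
$$N^\star\le \NM\le 49N^\star\left\lceil \frac{10\log N^\star}{\log(1/r)}\right\rceil$$
for a non-empty open set of numerators (Theorem~\ref{thm:one}).
\item With any number of positive poles, there is an explicit index $\nu$ such that
$$\frac{\nu}{K\log(2+\nu)}\le N^\star\le K\nu$$
for every externally positive system, where $K$ depends only on the denominator. A delay line followed by Markov blocks gives the upper bound (Theorem~\ref{thm:several}).
\end{itemize}

Section~\ref{sec:prelim} collects the preliminaries, and Section~\ref{sec:main} proves the inequality. Sections~\ref{sec:one} and~\ref{sec:several} treat one and several positive poles. Section~\ref{sec:third} applies the results to third-order systems, and Section~\ref{sec:conc} concludes.

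\section*{Notation}
Sequences are indexed by $t\in\mathbb N_0$, and inequalities hold element-wise. We write $(\sigma u)_t=u_{t+1}$, $\|u\|=\sup_t|u_t|$ and $c^\pm=\max(\pm c,0)$. The restrictions of a square matrix $A$ and a vector $B$ to an index set $S$ are $A_S$ and $B_S$. An empty matrix has determinant one, and zero trace and spectral radius. Logarithms are natural unless a base is shown.

\section{Preliminaries}\label{sec:prelim}
Consider the real transfer function
\begin{equation}\label{eq:H}
H(z)=\frac{b(z)}{a(z)}=\sum_{t\ge0}h_tz^{-t-1},
\end{equation}
where $a$ is monic of degree $n\ge2$ and coprime to $b$. Its poles are ordered so that $|p_1|\ge\dots\ge|p_n|$. A positive realization of dimension $N$ consists of non-negative $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N}$ and $C\in\mathbb R^{1\times N}$ with $h_t=CA^tB$ for all $t$. The least such $N$ is $N^\star\ge n$. The following assumption is used in Sections~\ref{sec:one} and~\ref{sec:several}.

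\begin{assumption}\label{ass}
The system (\ref{eq:H}) has:
\begin{itemize}
\item[1.] A non-negative impulse response $h$.
\item[2.] The dominant pole $p_1=1$.
\item[3.] Separated poles: $a(0)\ne0$, each positive pole is simple, and no other pole has the modulus of a positive pole.
\end{itemize}
\end{assumption}

The first condition, external positivity, is necessary for a positive realization. By Pringsheim's theorem, an externally positive system with a non-zero pole has a positive pole of maximal modulus. Hence the second condition is a normalization. The third is a restriction, which almost all pole configurations satisfy.

Let $V(a)$ be the space of real sequences $u$ with $a(\sigma)u=0$. These are the impulse responses of all strictly proper functions with denominator $a$, cancellations allowed.

\begin{lemma}\label{lem:osc}
Let $\lambda>0$, and let $\hat a$ be a real polynomial with all roots in the open unit disk and none in $[0,1)$. There are $K>0$ and $T_0\in\mathbb N$ such that
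$$c+\|w\|\le K\max_{t<T_0}\,(c\lambda^t-w_t)$$
for all $c\ge0$ and $w\in V(\hat a)$.
\end{lemma}
\begin{proof}
If $w_t\ge c\lambda^t$ for all $t$, then $w=0$ by Pringsheim's theorem, and so $c=0$. Hence the open sets $\{c\lambda^t>w_t\}$ cover the compact set $\{c\ge0,\ c+\|w\|=1\}$. Take a finite subcover and use homogeneity.
\end{proof}

\subsection{Positive Markov realizations}
For $N\ge n$, the linear program of \cite{TS} asks for a polynomial $q$ such that
\begin{equation}\label{eq:LP}
a(z)q(z)=z^N-\sum_{t<N}\kappa_tz^t,\qquad \kappa\ge0.
\end{equation}
Given a solution, let $A$ be the companion matrix with ones on the subdiagonal and last column $\kappa$. With $B=e_1$ and $C=[u_0\ \cdots\ u_{N-1}]$, it realizes any $u\in V(a)$. This is the \emph{Markov realization}. It is positive when $u_0,\dots,u_{N-1}\ge0$, in which case $u\ge0$. Feasibility persists as $N$ increases, and $\NM$ denotes the least feasible $N$.

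The second part of the next lemma is known~\cite{handelman,RR}. We include a proof for completeness.

\begin{lemma}\label{lem:LP}
(i) The program (\ref{eq:LP}) is feasible if and only if every $u\in V(a)$ with $u_0,\dots,u_{N-1}\ge0$ has $u_N\ge0$.

(ii) It is feasible for large $N$ if $a$ has a simple root $\lambda>0$ and all other roots lie in $\{|z|<\lambda\}\setminus[0,\lambda)$.
\end{lemma}
\begin{proof}
The right side of (\ref{eq:LP}) is divisible by $a$ exactly when $u_N=\sum_{t<N}\kappa_tu_t$ for all $u\in V(a)$. Thus (i) is Farkas' lemma.

For (ii), scale so that $a=(z-1)\hat a$, and write $u_t=c+w_t$ with $w\in V(\hat a)$. If $u_t\ge0$ for $t<T_0$, Lemma~\ref{lem:osc} applied to the pair $(0,w)$ gives $\|w\|\le Kc$. For large $N$ we have $|w_N|\le\|w\|/K$ on all of $V(\hat a)$, and so $u_N\ge0$.
\end{proof}

As in \cite{TS}, a \emph{compound} Markov realization is made of positive Markov realizations connected in series and in parallel. We also allow an initial delay line~\cite{hadjicostis}. Suppose that $d\ge1$ and that $(A',B',C')$ realizes $\sigma^dh$. Let $J$ be the $d\times d$ matrix with ones on the subdiagonal and zeros elsewhere. Then $h$ is realized by $B=e_1$ and
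\begin{equation}\label{eq:delay}
A=\begin{bmatrix}J&0\\ B'e_d^T&A'\end{bmatrix},\quad
C=[h_0\ \cdots\ h_{d-1}\ \ C'].
\end{equation}
We call this a \emph{delayed compound Markov realization} when $(A',B',C')$ is a compound Markov realization.

\section{An inequality for all positive realizations}\label{sec:main}
The following theorem does not need Assumption~\ref{ass}. In our applications, $f$ collects the fast modes of $H$ and $g$ the slow ones. The point is that the size of $f$ does not enter the bound.

\begin{theorem}\label{thm:main}
Let $h$ have a positive realization of dimension $N\ge2$, and let $0<r<R$. Suppose $h=f+g$, where $f$ is the impulse response of a strictly proper real transfer function of order at most $N$ with all poles in $|z|\le r$. Put
\begin{equation}\label{eq:tau}
\tau=49N\left\lceil\frac{10\log N}{\log(R/r)}\right\rceil .
\end{equation}
Then, for every $t\ge\tau$,
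\begin{equation}\label{eq:main}
\min(f_t,g_t)\ge-\frac12\max_{0\le s<\tau}R^{t-s}|g_s| .
\end{equation}
\end{theorem}

We divide the states of the realization into fast and slow ones. This splits $h$ into two non-negative sequences, which we show to be close to $f$ and $g$. Hidden modes may fill the annulus $r<|z|<R$, so the dividing radius has to be chosen with care. Two ingredients are classical. One is the factorization of $\det(I-xA)$ by first-return series~\cite[Ch.~9]{LL}. The other is the Blaschke product bound for rational functions, which was applied to Markov chains with known spectrum in~\cite{SRW}.

Throughout this section,
$$L=16N,\qquad \eta=\frac{\log N}{N},\qquad y=e^\eta,$$
so that $y^N=N$. The weight of a walk $i_0,\dots,i_t$ in a matrix $X$ is $[X]_{i_ti_{t-1}}\cdots[X]_{i_1i_0}$. An \emph{excursion} from $i$ is a walk of positive length from $i$ to $i$ that does not visit $i$ in between. It is \emph{short} if its length is at most $L$.

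\begin{lemma}\label{lem:cut}
Let $A\ge0$ be an $N\times N$ matrix, $N\ge2$, and let $x_0>0$. There are $\xi\in[x_0,N^8x_0/y]$ and a set $S$ of states such that $X=\xi A$ has the following properties.
\begin{itemize}
\item[(a)] For each $i\notin S$, the short excursions from $i$ have total weight at least one in $X$.
\item[(b)] The spectral radius of $X_S$ is less than $y^{-2}$.
\item[(c)] $\displaystyle\sum_{s\ge1}\frac{y^s-y^{-s}}{s}\tr X_S^s\le8\log N$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\phi_i(x)$ be the total weight in $xA$ of the short excursions from $i$. This is a polynomial with non-negative coefficients and no constant term. Let $x_i>0$ solve $\phi_i(x_i)=1$, with $x_i=\infty$ if $\phi_i=0$. Number the states so that $x_1\le\dots\le x_N$. Put $S_j=\{j,\dots,N\}$, $S_{N+1}=\emptyset$, and
$$\Lambda_j(x)=\sum_{s=1}^{L}\frac{x^s}{s}\tr A_{S_j}^s,\qquad \Delta_j=\Lambda_j-\Lambda_{j+1}.$$
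Thus $\Lambda_j$ is the power series of $-\log\det(I-xA_{S_j})$, truncated at degree $L$.

Let $\psi_j(x)$ be the generating series of all excursions from $j$ that stay in $S_j$. Cramer's rule gives the formal identity
$$\frac{\det(I-xA_{S_{j+1}})}{\det(I-xA_{S_j})}=[(I-xA_{S_j})^{-1}]_{jj}=\frac1{1-\psi_j(x)} .$$
Hence $\Delta_j$ is the truncation of $\sum_{l\ge1}\psi_j^l/l$ at degree $L$. Its coefficients are non-negative and at most those of $\sum_{l=1}^L\phi_j^l/l$. Therefore
$$\Delta_j(x)\le1+\log L\le7\log N,\qquad 0\le x\le x_j .$$
It follows that the function
$$\Phi(x)=\sum_{j=1}^N\Delta_j(\min(x,x_j))$$
is non-decreasing, with values in $[0,7N\log N]$.

Divide $[x_0,N^8x_0]$ into $2N$ intervals whose endpoints have ratio $y^4$. At least $N$ of them contain none of $x_1,\dots,x_N$ in their interior. On one of these, say $[\xi/y,\xi y^3]$, the function $\Phi$ increases by at most $7\log N$. Let $S=\{i: x_i\ge\xi y^3\}$. Every $i\notin S$ has $x_i\le\xi/y$, which proves (a).

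We have $S=S_j$ for some $j$, and $\Phi-\Lambda_j$ is constant on the chosen interval. Thus
\begin{equation}\label{eq:inc}
\sum_{s=1}^L\frac{y^{3s}-y^{-s}}{s}\tr X_S^s\le7\log N .
\end{equation}
Since $y^{3s}-y^{-s}\ge y^{2s}(y^s-1)\ge s\eta y^{2s}$, this gives
\begin{equation}\label{eq:trace}
\sum_{s=0}^L\tr(y^2X_S)^s\le N+\frac{7\log N}{\eta}=8N .
\end{equation}
Suppose (b) fails. Then $y^2X_S$ has an irreducible principal submatrix that is diagonally similar to $\rho P$, where $\rho\ge1$ and $P$ is row-stochastic. In the Markov chain $P$, the expected number of visits to $i$ up to time $L$ is largest when the chain starts at $i$. So, for any state $l$ of this chain,
$$\sum_{s=0}^L\tr P^s\ge\sum_{s=0}^L\sum_i[P^s]_{li}=L+1,$$
which contradicts (\ref{eq:trace}).

The terms of (c) with $s\le L$ contribute at most $7\log N$, by (\ref{eq:inc}). For the others we use $\tr X_S^s\le Ny^{-2s}$ and
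\begin{equation}\label{eq:ys}
(y^s-y^{-s})/s\le2\eta y^s .
\end{equation}
They contribute at most $2\eta N\sum_{s>L}y^{-s}\le2Ny^{-L}=2N^{-15}$, which is less than $\log N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(A,B,C)$ be the realization. Assume first that $R/r\ge N^{10}$, so that $\tau=49N$. Apply Lemma~\ref{lem:cut} with $x_0=2/R$. Then
\begin{equation}\label{eq:xi}
\xi\ge2/R,\qquad \xi ry\le2N^{-2}\le1/2 .
\end{equation}
The number $\xi^th_t=CX^tB$ is a sum over walks of length $t$, with the factors $[B]_{i_0}$ and $[C]_{i_t}$ included in the weights. Let $F_t=C_SX_S^tB_S$ be the contribution of the walks that stay in $S$, and let $G_t$ be the contribution of all other walks. Both are non-negative. Define
\begin{equation}\label{eq:e}
v_t=F_t-\xi^tf_t=\xi^tg_t-G_t,\qquad \Sigma=\sum_{t\ge0}|v_t| .
\end{equation}
The sum $\Sigma$ is finite by (b) and (\ref{eq:xi}). We bound it by comparing the two expressions for $v$.

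\emph{Step 1: $G$ does not decay.} We claim that
\begin{equation}\label{eq:grow}
\sum_{t<L}G_t\le\sum_{L\le t<3L}G_t .
\end{equation}
For $i\notin S$, let $\Gamma_i$ be the set of walks obtained by concatenating short excursions from $i$ until the total length first reaches or exceeds $L$. Their lengths lie in $[L,2L)$. If the weights of the short excursions were scaled down to sum to one, the weights of the walks in $\Gamma_i$ would form a probability distribution. By (a), their actual total weight is therefore at least one.

Take a walk counted on the left of (\ref{eq:grow}). Suppose that its first visit outside $S$ is at time $s$ and state $i$. Insert a member of $\Gamma_i$ at that point. The new walk is counted on the right. It determines both the original walk and the inserted one, because the inserted part ends at the first visit to $i$ at a time at least $s+L$. Summing the weights proves (\ref{eq:grow}).

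\emph{Step 2: $v$ decays.} We claim that
\begin{equation}\label{eq:decay}
\sum_{t\ge L}|v_t|\le\Sigma/4 .
\end{equation}
Let $\zeta_1,\dots,\zeta_d$ list the eigenvalues of $X_S$ and $\xi$ times the poles of $f$, with multiplicities. Then $d\le2N$ and $|\zeta_j|<1/y$, and
$$E(x):=\sum_{t\ge0}v_tx^t=\frac{Q(x)}{\prod_j(1-\zeta_jx)},\qquad \deg Q<d .$$
The function $Q(x)/\prod_j(x-\bar\zeta_j)$ is analytic for $|x|\ge1$ and vanishes at infinity. On the unit circle its modulus is $|E(x)|\le\Sigma$. For $|x|=y$, the maximum principle therefore gives
$$|E(x)|\le\Sigma\prod_j\frac{|x-\bar\zeta_j|}{|1-\zeta_jx|}
=\Sigma\,y^d\prod_j\frac{|1-\zeta_jx/y^2|}{|1-\zeta_jx|}.$$
The logarithm of the last product is
\begin{align*}
&\operatorname{Re}\sum_{s\ge1}\frac{x^s(1-y^{-2s})}{s}\sum_j\zeta_j^s\\
&\qquad\le\sum_{s\ge1}\frac{y^s-y^{-s}}{s}\bigl(\tr X_S^s+N(\xi r)^s\bigr)\\
&\qquad\le8\log N+2\eta N\sum_{s\ge1}2^{-s}=10\log N,
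\end{align*}
by (c), (\ref{eq:ys}) and (\ref{eq:xi}). As $y^d\le N^2$, Cauchy's estimate yields $|v_t|\le N^{12}y^{-t}\Sigma$. Finally,
$$\sum_{t\ge L}y^{-t}\le N^{-16}(1+1/\eta)\le N^{-14},$$
and (\ref{eq:decay}) follows because $N\ge2$.

\emph{Step 3: comparison.} By (\ref{eq:e}), (\ref{eq:grow}) and (\ref{eq:decay}),
\begin{align*}
\Sigma&\le\sum_{t<L}\xi^t|g_t|+\sum_{L\le t<3L}G_t+\sum_{t\ge L}|v_t|\\
&\le\sum_{t<3L}\xi^t|g_t|+2\sum_{t\ge L}|v_t|
\le\sum_{t<3L}\xi^t|g_t|+\frac\Sigma2 .
\end{align*}
Since $F,G\ge0$, both $\xi^tf_t$ and $\xi^tg_t$ are at least $-\Sigma$. For $t\ge49N$, we conclude from (\ref{eq:xi}) that
$$\min(f_t,g_t)\ge-2\sum_{s<48N}2^{s-t}R^{t-s}|g_s| .$$
This implies (\ref{eq:main}), since $\sum_{s<48N}2^{s-t}\le2^{-N}\le1/4$.

\emph{Step 4: arbitrary $R/r$.} Let $D=\tau/(49N)$ and $0\le j<D$. The sequence $(h_{Dt+j})_t$ has the positive realization $(A^D,A^jB,C)$. The sequence $(f_{Dt+j})_t$ has order at most $N$ and poles in $|z|\le r^D$. Since $R^D/r^D\ge N^{10}$, the case already proved applies with the radii $r^D$ and $R^D$. It gives (\ref{eq:main}) at all times $Dt+j$ with $t\ge49N$. These are all the times from $\tau$ on.
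\end{proof}

\begin{corollary}\label{cor:mix}
Let $H$ have a simple pole at $1$ with residue $c_1$, and all other poles in $|z|\le r$, where $0<r<1$. If $H$ has a positive realization of dimension $N\ge2$, then
$$h_t\ge \frac{c_1}2\quad\text{for all}\quad t\ge49N\left\lceil\frac{10\log N}{\log(1/r)}\right\rceil .$$
\end{corollary}
\begin{proof}
Here $c_1=\lim_t h_t>0$. Use Theorem~\ref{thm:main} with $g_t=c_1$ and $R=1$.
\end{proof}

This time is $O(N\log N/(1-r))$, which is optimal up to the factor $\log N$. Indeed, the system $(1-r)^{N-1}/((z-1)(z-r)^{N-1})$ has $N^\star=N$ and $c_1=1$. Its Markov parameter $h_t$ is the probability of at least $N-1$ successes in $t$ independent trials with success probability $1-r$. By Markov's inequality, $h_t<1/2$ for $t<(N-1)/(2(1-r))$.

\section{Systems with one positive pole}\label{sec:one}
The Markov dimension $\NM$ depends on the poles alone. The next theorem limits how much any other such upper bound can improve on it.

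\begin{theorem}\label{thm:one}
Let $a$ satisfy conditions 2 and 3 of Assumption~\ref{ass}, with $1$ as its only positive root, and let $r=|p_2|$. There is a non-empty open set of numerators $b$ for which $b/a$ is externally positive, has no cancellations, and satisfies
\begin{equation}\label{eq:one}
N^\star\le\NM\le49N^\star\left\lceil\frac{10\log N^\star}{\log(1/r)}\right\rceil .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:LP}(ii), $\NM$ is finite. Every $h\in V(a)$ whose first $\NM$ terms are positive is non-negative and has a positive realization of dimension $\NM$. The numerators with a cancellation form a closed, nowhere dense set, which we may discard. If $\NM=n$, then $N^\star=n$ and we are done.

Otherwise, (\ref{eq:LP}) is infeasible with dimension $T=\NM-1$. By Lemma~\ref{lem:LP}(i), some $u\in V(a)$ has $u_0,\dots,u_{T-1}\ge0$ and $u_T=-1$. The sequence $u+1\in V(a)$ is positive before time $T$ and vanishes at $T$. Its first $\NM$ terms are non-negative, so all its terms are. By Pringsheim's theorem, its residue at $1$ is positive. Adding a small positive constant shows that the open set
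$$\{h\in V(a):\ h_0,\dots,h_T>0,\ \ h_T<\tfrac12\lim_t h_t\}$$
is non-empty. For its members without cancellations, Corollary~\ref{cor:mix} shows that $T$ is less than the right side of (\ref{eq:one}).
\end{proof}

\section{Systems with several positive poles}\label{sec:several}
With two or more positive poles, no positive Markov realization exists~\cite{TS}, and $N^\star$ can be unbounded for a fixed denominator. We now find how it grows.

Let Assumption~\ref{ass} hold. Denote the positive poles by $1=\lambda_1>\dots>\lambda_k$ and put $\lambda_{k+1}=0$. Let $a_i$ be the factor of $a$ whose roots satisfy $\lambda_{i+1}<|z|<\lambda_i$. The partial fraction expansion gives
$$h_t=\sum_{i=1}^k\bigl(c_i\lambda_i^t+w^{(i)}_t\bigr),\qquad w^{(i)}\in V(a_i),$$
with $c_1>0$. Let $g^{(i)}$ be the sum of the first $i$ terms, so that $g^{(0)}=0$ and $g^{(k)}=h$. Define
\begin{equation}\label{eq:m}
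m=\min\{d\ge0:\ \sigma^dg^{(i)}\ge0\ \text{ for all } i\}.
\end{equation}
This is the time from which all slow parts of $h$ are non-negative. Also put
$$\alpha_i=c_1^++\dots+c_i^+,\qquad \beta_i=c_i^-+\|w^{(i)}\|,$$
and
\begin{equation}\label{eq:nu}
\nu=\log\Bigl(2+\max_i\frac{\beta_i}{\alpha_i}\Bigr).
\end{equation}

\begin{theorem}\label{thm:several}
Let $H=b/a$ satisfy Assumption~\ref{ass}. There is a constant $K$, depending only on $a$, such that:
\begin{itemize}
\item[(i)] $H$ has a delayed compound Markov realization of dimension at most $m+K$;
\item[(ii)] $m\le K\nu$;
\item[(iii)] $\nu\le KN^\star\log N^\star$.
\end{itemize}
Consequently, after enlarging $K$, the realization in (i) has dimension at most $KN^\star\log N^\star$, and
\begin{equation}\label{eq:two}
\frac{\nu}{K\log(2+\nu)}\le N^\star\le K\nu .
\end{equation}
\end{theorem}

The construction is a variant of the shift-and-decompose algorithm in \cite{CJM}, whose efficiency was supported there by examples and heuristics. We let each negative or oscillating term be absorbed by the largest residue among the slower positive poles, rather than by the dominant pole alone.

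\begin{proof}
In this proof, $K$ depends only on $a$ and may change from line to line.

\emph{Step 1: construction.} For each $i$, choose $j(i)\le i$ with $c_{j(i)}=\max_{j\le i}c_j$, and put $\gamma_i=c_{j(i)}/(2k)$. Then $\beta_i\le e^\nu\alpha_i\le2k^2e^\nu\gamma_i$. Consider the sequences
\begin{equation}\label{eq:blocks}
\gamma_i\lambda_{j(i)}^t+w^{(i)}_t,\qquad
\gamma_i\lambda_{j(i)}^t-c_i^-\lambda_i^t .
\end{equation}
Together they use each positive residue at most $2k$ times, with the factor $1/(2k)$. Hence $g^{(l)}$ is the sum of the sequences (\ref{eq:blocks}) with $i\le l$ and a non-negative combination of $\lambda_1^t,\dots,\lambda_l^t$.

There is $\delta<1$, depending only on $a$, such that $\lambda_{i+1}\le\delta\lambda_i$ and $|w^{(i)}_t|\le K\|w^{(i)}\|(\delta\lambda_i)^t$. Moreover, $j(i)<i$ whenever $c_i^->0$. So there is a positive integer $d\le K\nu$ such that all sequences (\ref{eq:blocks}) are non-negative for $t\ge d$. This proves (ii).

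After a shift by $d$, the first sequence in (\ref{eq:blocks}) is a non-negative member of $V((z-\lambda_{j(i)})a_i)$. By Lemma~\ref{lem:LP}(ii), it has a positive Markov realization of dimension at most $K$. The second has the form $\gamma\lambda_j^t-c\lambda_i^t$ with $\gamma\ge c\ge0$ and $j=j(i)$. Its transfer function
$$\frac{\gamma-c}{z-\lambda_j}+\frac{c(\lambda_j-\lambda_i)}{(z-\lambda_j)(z-\lambda_i)}$$
is a compound of first-order positive systems. Thus $\sigma^dh$ has a compound Markov realization of dimension at most $K$.

\emph{Step 2: a large $\beta_i$ makes $g^{(i)}$ negative.} Put
$$U_i=\sum_{j\le i}(c_j^++\beta_j),\qquad U_0=0,$$
so that $\|g^{(i)}\|\le U_i$. Fix $\mu_i\in(\lambda_{i+1},\lambda_i)$ smaller than the moduli of all roots of $a_i$. On $V(a_i)$, the inverse of $\sigma$ has spectral radius less than $1/\mu_i$. Hence $\mu_i^t\|w^{(i)}\|\le K\|\sigma^tw^{(i)}\|$ for all $t$. Apply Lemma~\ref{lem:osc} to the pair $(c_i^-\lambda_i^t,\sigma^tw^{(i)})$, and use
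$$c_i^-\lambda_i^s-w_s^{(i)}=c_i^+\lambda_i^s+g^{(i-1)}_s-g^{(i)}_s .$$
For a constant $K_0$ depending only on $a$, and every $t\ge0$, we obtain
\begin{equation}\label{eq:key}
\mu_i^t\beta_i\le K_0\Bigl(c_i^++U_{i-1}+\sup_{s\ge t}\,(g_s^{(i)})^-\Bigr).
\end{equation}

\emph{Step 3: proof of (i).} Suppose first that $m=0$. Then (\ref{eq:key}) with $t=0$ gives $U_i\le(K_0+1)(c_i^++U_{i-1})$. By induction $U_i\le K\alpha_i$, and so $\nu\le K$.

In general, the index (\ref{eq:m}) of $\sigma^mh$ is zero, so its index (\ref{eq:nu}) is at most $K$. Apply Step 1 to $\sigma^mh$. It gives $d\le K$ such that $\sigma^{m+d}h$ has a compound Markov realization of dimension at most $K$. Now (\ref{eq:delay}) proves (i).

\emph{Step 4: proof of (iii).} Let $N=N^\star$ and $i<k$. Fix $R\in(\lambda_{i+1},\mu_i)$, and apply Theorem~\ref{thm:main} with $g=g^{(i)}$ and $r=\lambda_{i+1}$. This is allowed because $h-g^{(i)}$ has order at most $n\le N$. Then $\tau\le KN\log N$. Since $R<1$,
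$$\sup_{s\ge t}\,(g^{(i)}_s)^-\le R^{t-\tau}U_i,\qquad t\ge\tau .$$
As $R<\mu_i$, there is an integer $t\in[\tau,K\tau]$ with $K_0R^{t-\tau}\le\mu_i^t/2$. Substitute this in (\ref{eq:key}) and use $U_i=\beta_i+c_i^++U_{i-1}$. We get
$$\beta_i\le(2K_0\mu_i^{-t}+1)(c_i^++U_{i-1}),$$
and therefore
$$U_i\le e^{KN\log N}(c_i^++U_{i-1}).$$
For $i=k$, the same bound follows from (\ref{eq:key}) with $t=0$, because $g^{(k)}=h\ge0$. Induction on $i$ gives $\beta_i\le U_i\le e^{kKN\log N}\alpha_i$, which proves (iii).

Finally, (i) and (ii) give $N^\star\le K\nu$, as $\nu\ge\log2$. Hence $\log N^\star\le K\log(2+\nu)$, and (iii) gives the left side of (\ref{eq:two}).
\end{proof}

The theorem also decides when a bound in terms of the poles exists at all. The condition resembles those for polyhedral reachability cones~\cite{reach}, but here it governs all positive realizations.

\begin{corollary}\label{cor:bounded}
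Fix $a$ satisfying conditions 2 and 3 of Assumption~\ref{ass}. Then $N^\star$ is bounded over the externally positive systems with denominator $a$ if and only if none of $p_3,\dots,p_n$ is positive.
\end{corollary}
\begin{proof}
If none is positive, each $g^{(i)}$ with $i\ge1$ is either $h$ or the constant $c_1$. So $m=0$ and $N^\star\le K$.

Otherwise $\lambda_k<|p_2|<1$. Given $c>0$, choose $c'$ so large that
$$h_t=1-c\operatorname{Re}(p_2^t)+c'\lambda_k^t$$
is bounded below by a positive number. This sequence has $\nu>\log c$. A small perturbation in $V(a)$ removes all cancellations and preserves both properties. By (\ref{eq:two}), $N^\star\to\infty$ as $c\to\infty$.
\end{proof}

\section{Third-order systems}\label{sec:third}
We give two applications with explicit constants.

First, let $p_{2,3}=re^{\pm i\theta}$, where $0<r<1$ and $0<\theta\le\pi/2$. The sequence $r^t\sin(\theta t)$ is non-negative for $t\le\pi/\theta$ and negative at the next integer. By Lemma~\ref{lem:LP}(i), $\NM>\pi/\theta$. For fixed $r$ and small $\theta$, the poles lie inside the triangle spanned by the cube roots of unity, so the Karpelevi\v{c} bound gives only $N^\star\ge3$. Theorem~\ref{thm:one} gives
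$$49N^\star\left\lceil\frac{10\log N^\star}{\log(1/r)}\right\rceil>\frac\pi\theta$$
on an open set of numerators. Thus the growth of the Markov dimension near the positive real axis is, up to a logarithm, unavoidable in any positive realization of these systems.

Second, for $T\ge4$ and $\varepsilon\ge0$, consider
$$H(z)=\frac1{z-1}-\frac{4\,(5/2)^{T-2}}{z-0.4}+\frac{3\cdot5^{T-2}+\varepsilon}{z-0.2}.$$
For $\varepsilon=0$ this is the example of Benvenuti and Farina~\cite{example}, who give the lower bound $T$ by a geometric argument based on two zeros of the impulse response. The case $\varepsilon>0$ has no zeros. It is the test case in \cite[Remark~4.2]{CJM}, where the bound $T/2$ is reported for sufficiently small $\varepsilon$. Our bound is weaker by a logarithm in those cases, but it holds uniformly for all $\varepsilon\ge0$:
$$T-2<49N^\star\lceil10\log_2N^\star\rceil,\qquad N^\star\le T+3 .$$

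To prove the first inequality, use Theorem~\ref{thm:main} with $r=0.2$, $R=0.4$ and $g_t=1-4(0.4)^{t-T+2}$. If $\tau\le T-2$, then at $t=T-2$ we have $g_t=-3$, while the right side of (\ref{eq:main}) is at least $-2$. This is a contradiction. For the second inequality, note that $\sigma^Th$ has the transfer function
$$\frac1{z-1}\Bigl(0.36+\frac{0.384}{z-0.4}\Bigr)+\frac{0.12+\varepsilon\,5^{-T}}{z-0.2}.$$
This has a positive realization with three states, so (\ref{eq:delay}) applies.

\section{Conclusion}\label{sec:conc}
Hidden modes can mask a negative slow part of an impulse response only to the extent allowed by Theorem~\ref{thm:main}. Under Assumption~\ref{ass} and for a fixed denominator, this determines the minimal positive realization dimension up to a logarithmic factor, and delayed compound Markov realizations attain it within that factor (Theorem~\ref{thm:several}). With one positive pole and a fixed spectral gap, the Markov linear program is similarly close to the best bound based on the poles (Theorem~\ref{thm:one}). We do not know whether the logarithm can be removed. The two-sided estimate (\ref{eq:two}) also does not cover repeated positive poles, although Theorem~\ref{thm:main} applies to them.

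\end{document}
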